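# An Odd Theorem by Gaussian Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Eaves proved that a continuous piecewise linear self-map of a convex polytope has an odd number of fixed points, provided that every fixed point is interior to a piece of linearity. We give a short proof that uses no triangulation, general position argument, path following or degree theory. A signed sum of Gaussian measures is shown to be a power series in a parameter, and to equal 1 when the parameter is small. Concentrating the Gaussian turns this sum into a signed count of the fixed points.

## 1. Introduction

By adapting the volume argument of Milnor [7] and Rogers [9], we prove the following theorem of Eaves [1].

**Theorem.** *Suppose that $f$ is a continuous piecewise linear map of a nonempty bounded convex polyhedral set $C$ into itself, and that every fixed point of $f$ is interior to a piece of linearity. Then the number of fixed points is finite and odd.*

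As in [1], interiors are taken in the affine hull of $C$. Apart from standard facts about convex sets and integrals, the proof uses only the contraction principle and the uniqueness of power series coefficients.

There are two established routes to the theorem. The first follows paths [1], [2]. In [1] one extends a triangulation to a larger simplex, chooses a point in general position, builds a graph, and determines the number of neighbors of each kind of node. The second route quotes the Brouwer degree, and the work then lies in constructing the degree and proving its homotopy invariance. The analytic construction, for example, uses a divergence identity for cofactors, a Poincaré lemma and smooth approximation (see [4] and [8, §2]). Our proof needs none of these steps. In particular, it never asks which pieces are adjacent.

The idea of computing a volume for small $t$ and extending the result because it is polynomial in $t$ comes from [7] and [9]; Krylov [5] gives a variant. The closest piecewise linear argument is the proof of Sperner's lemma by McLennan and Tourky [6]. Counting solutions by integrating a Jacobian against a concentrated weight is Heinz's method [4], and Gaussian weights appear in the degree theory of Getzler [3]. The point here is that a Gaussian lets the two ideas work together: it can be concentrated at a point, and it keeps the dependence on $t$ analytic. Identities (1) and (3) below are known consequences of degree theory. Our contribution is only their direct derivation, which we have not seen elsewhere.

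## 2. Gaussian Principle

Call a continuous map *piecewise linear* if there is a finite list of affine maps such that, at each point, it agrees with one of them. This includes every continuous map that is affine on the cells of a finite triangulation or polyhedral subdivision. A composition of piecewise linear maps is piecewise linear.

Let $h:\mathbb R^n\to\mathbb R^n$ be piecewise linear, with a list of distinct affine maps $a_i(x)=A_ix+b_i$. Let $U_i$ be the interior of $\{x: h(x)=a_i(x)\}$.

For $i\ne j$, the set where $a_i=a_j$ lies in a hyperplane, so the $U_i$ are disjoint. At a point $x$ off these hyperplanes the values $a_i(x)$ are distinct, so by continuity $h$ equals a single $a_i$ near $x$. Thus the $U_i$ cover $\mathbb R^n$ except for a set $Z$ contained in finitely many hyperplanes. Applied to the restriction of $h$ to any line, the same reasoning shows that this restriction locally equals some $a_i$ except at finitely many points. Hence $h$ is Lipschitz with constant $L=\max_i\|A_i\|$.

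Write
$$F(x)=x-h(x),\qquad \sigma_i=\operatorname{sgn}\det(I-A_i)\in\{-1,0,1\},\qquad \gamma(E)=\int_E e^{-\pi|y|^2}\,dy,$$
so that $\gamma(\mathbb R^n)=1$.

**Gaussian principle.** *If the piecewise linear map $h$ is bounded, then for every $\lambda>0$,*
$$\sum_i\sigma_i\,\gamma\big(\lambda F(U_i)\big)=1. \tag{1}$$

*Proof.* Fix $\lambda$. For real $t$ put $F_t(x)=x-th(x)$ and
$$
\begin{aligned}
J(t)&=\sum_i \operatorname{sgn}\det(I-tA_i)\;\gamma\big(\lambda F_t(U_i)\big)\\
&=\sum_i\lambda^n\det(I-tA_i)\int_{U_i}e^{-\pi\lambda^2|x-th(x)|^2}\,dx .
\end{aligned}\tag{2}
$$
The two sums agree term by term. If the determinant vanishes, both terms are zero; otherwise make the affine substitution $y=\lambda F_t(x)$ on $U_i$. We must show that $J(1)=1$.

First let $|t|L<1$. The determinants are positive, because $I-sA_i$ is invertible for all $s$ between $0$ and $t$. For each $y$, the contraction $x\mapsto y+th(x)$ has exactly one fixed point, so $F_t$ is a bijection of $\mathbb R^n$. The sets $\lambda F_t(U_i)$ are therefore disjoint and cover everything except $\lambda F_t(Z)$. That set has measure zero, since it lies in finitely many affine images of $Z$. The first line of (2) now gives $J(t)=1$.

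Next let $t$ be arbitrary, and let $|h|\le M$. The integrand in the second line of (2) is
$$e^{-\pi\lambda^2|x|^2}\exp\!\big(\pi\lambda^2(2t\,x\cdot h(x)-t^2|h(x)|^2)\big).$$
Expand it in powers of $t$. The absolute values of the terms sum to at most
$$\exp\!\big(\pi\lambda^2(-|x|^2+2|t|M|x|+t^2M^2)\big),$$
which is integrable in $x$, so we may integrate term by term. As the determinants are polynomials in $t$, it follows that $J$ is given by a power series converging for all $t$. This series equals 1 near $t=0$, so it is the constant 1. ∎

## 3. The Theorem and Proof

The theorem is trivial if $C$ is a point. Otherwise identify the affine hull of $C$ with $\mathbb R^n$, $n\ge1$. Call a piecewise linear map $f:C\to C$ *nondegenerate* if each fixed point $p$ is the center of an open ball of $\mathbb R^n$, contained in $C$, on which $f$ is affine. Let $f'(p)$ be the linear part of $f$ on that ball. The maps in Eaves's theorem are nondegenerate, so the following statement contains it.

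**Theorem.** *A nondegenerate piecewise linear map $f:C\to C$ has finitely many fixed points. At each of them $I-f'(p)$ is invertible, and*
$$\sum_{f(p)=p}\operatorname{sgn}\det\big(I-f'(p)\big)=1. \tag{3}$$
*In particular, their number is odd.*

*Proof.* Let $\rho(x)$ be the point of $C$ nearest to $x$. As for any nonempty closed convex set, $\rho$ is continuous. The point $\rho(x)$ lies in the relative interior of some face of $C$, possibly $C$ itself. It then locally minimizes the distance to $x$ on the affine hull of that face, so it is the orthogonal projection of $x$ onto that hull. There are finitely many faces, so $\rho$ is piecewise linear.

Thus $h=f\circ\rho$ is bounded and piecewise linear, and we use the notation of Section 2 for it. Since $h$ extends $f$ and takes values in $C$, the two maps have the same compact set $K$ of fixed points.

Every $p\in K$ lies in some $U_i$. Indeed, $h$ is affine on an open ball about $p$. This ball meets some open set $U_i$, and so $h=a_i$ on the whole ball. Hence $p\in U_i$ and $f'(p)=A_i$.

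Now let $\lambda\to\infty$ in each term of (1).

*Suppose that $U_i$ contains a fixed point.* The set $K\cap U_i$ is compact, being $K$ with the other open sets $U_j$ removed. It also equals $E\cap U_i$, where $E$ is the affine space $\{x:a_i(x)=x\}$. An affine space with a nonempty compact open subset is a single point. So $U_i$ contains exactly one fixed point, and $I-A_i$ is invertible. Then $F(U_i)$ contains a ball about $0$, and the term tends to $\sigma_i=\pm1$.

*Suppose that $U_i$ contains no fixed point.* Then neither does its closure $\overline{U_i}$, which misses the other $U_j$. If $\sigma_i=0$, the term is zero. If not, $F$ agrees on $\overline{U_i}$ with an affine bijection, so $F(\overline{U_i})$ is a closed set not containing $0$. It therefore misses a ball about $0$, and the term tends to zero.

Hence $K$ is finite, and the limit of (1) is (3). If $k$ of the signs in (3) are negative, then $k+1$ are positive, and $f$ has $2k+1$ fixed points. ∎

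As an illustration, take $C=[-2,2]$ and $f(x)=\max(-1,\min(2x,1))$. The sets $F(U_i)$ are $(-\infty,\tfrac12)$, $(-\tfrac12,\tfrac12)$ and $(-\tfrac12,\infty)$, with signs $+,-,+$. All three contain the origin, and they account for the fixed points $-1$, $0$ and $1$.

## 4. Degeneracy and Computation

Identity (1) holds for $h=f\circ\rho$ even when the piecewise linear map $f:C\to C$ is degenerate. Some term with $\sigma_i=1$ must then fail to tend to zero as $\lambda\to\infty$. For that $i$, the closed set $F(\overline{U_i})$ contains $0$, so $(I-A_i)^{-1}b_i$ is a fixed point of $h$, and hence of $f$.

A fixed point therefore always exists, and one can be found without perturbing $f$ by solving finitely many linear systems and testing the solutions. This search is exhaustive, and we do not offer it as a practical substitute for the pivoting algorithm of [1].

## 5. Brouwer's Theorem

Brouwer's theorem for $C$ follows by the usual approximation, as in [1]. Given a continuous $g:C\to C$, interpolate it linearly on triangulations of $C$ whose mesh tends to zero. The interpolants map $C$ into $C$ and converge uniformly to $g$. Each has a fixed point by Section 4, and a subsequence of these points converges to a fixed point of $g$.
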